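# Exact solution of adaptive Monte Carlo with self-trained proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Monte Carlo methods train a generative model on the output of their own Markov chains and use it to propose Metropolis moves. With many walkers and an accurate model, this feedback leads to a nonlinear equation for the law of the walkers. Existing analyses bound the distance from this law to the target, assuming that the initial density dominates a multiple of the target. Here we ask which distributions the walkers actually pass through. Without local moves, we find that one round of training replaces the Metropolis kernel by its square, so that $k$ steps with training give exactly the same law as $2^k-1$ steps without it. In continuous time the solution is a resolvent of the untrained kernel. Training on past samples is also solvable. We then prove that, with arbitrary target-preserving local moves, the explicit solution bounds the error in every $f$-divergence. This gives sharp convergence rates with no lower bound on the initial density. For product targets in dimension $d$, equilibration is abrupt and takes a time of order $d$ if old samples are forgotten, but of order $d^2$ if all are kept. On hierarchical landscapes we solve the full equation, local moves included.

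## I. Introduction

A Markov chain built from local moves typically needs a time exponential in the barrier height to pass between the modes of a distribution. A generative model with a tractable density, such as a normalizing flow, can propose jumps between modes directly, and a Metropolis test keeps the target invariant. Training the model requires samples, however, and samples are what one is trying to produce. Gabrié, Rotskoff and Vanden-Eijnden [1] broke this circle by training the flow on the walkers while they run; see [2] for a review.

Their convergence analysis takes infinitely many walkers and a flow that equals their current law at every instant. The density $g_t$ of the walkers with respect to the target then obeys a closed nonlinear equation. Writing $D$ for the $\chi^2$-divergence from the target and $\alpha$ for the rate of resampling, they proved that

$$
D(g_t)\le \frac{D(g_0)}{[1+G_0(e^{\alpha t}-1)]^2},\qquad G_0=\inf g_0 . \tag{1}
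$$

This gives no decay when $G_0=0$, as happens for a Gaussian that is slightly too narrow. It also does not describe what the training does.

We therefore ask: *which distributions does a self-trained sampler pass through, and how are they related to those of the same sampler with training switched off?* Our results are as follows.

- Without local moves, the trained sampler is exactly the untrained sampler run on a faster clock. The clock does not depend on the target. It doubles at every step in discrete time and is a pure birth process in continuous time (Theorems 1 and 2).
- Local moves can only improve on this solution, at every time and in every $f$-divergence. A flow that merely covers the walkers up to a factor $c$ slows the exponential rate of the clock by at most that factor (Theorem 3).
- We obtain an exact formula for $D(g_t)$ without local moves, and a necessary and sufficient condition for the rate $2\alpha$ in Eq. (1) (Theorem 4).

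Two families of examples show what the clock means in practice.

- In extensive systems the walkers anneal themselves along the geometric path to the target. The memory of the training set determines how the equilibration time scales with dimension (Theorem 5).
- On hierarchical landscapes each long relaxation time of the local dynamics is replaced by its logarithm (Theorem 6).

Like Eq. (1), all of these statements concern infinitely many walkers. Proofs are in the appendices.

## II. Mean-Field Description of Sampling and Training

Let $\nu(dx)=\rho_*(x)dx$ be the target on $\Omega$. We use only that $(\Omega,\nu)$ is a probability space, so fields and paths are included. Laws are described by their densities with respect to $\nu$. We write $\mathcal D$ for the set of these densities and $\|\cdot\|$ for the norm of $L^1(\nu)$. The walkers have density $g=\rho/\rho_*$ and the flow has density $\hat g=\hat\rho/\rho_*$.

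A resampling step with proposal $q\in\mathcal D$ draws $y$ from $q\nu$ and accepts the move $x\to y$ with probability $\min(1,q(x)/q(y))$. It acts on densities by

$$
P_qg(x)=g(x)+\int\min(q(x),q(y))\,[g(y)-g(x)]\,\nu(dy). \tag{2}
$$

Call a linear operator on $L^1(\nu)$ *doubly stochastic* if it is positive and preserves constants and integrals. Every Markov kernel that leaves $\nu$ invariant acts on densities by such an operator. The algorithm of [1] alternates resampling with local moves $M_k$ of this kind:

$$
g_{k+1}=M_kP_{\hat g_k}g_k . \tag{3}
$$

Its continuous-time version is

$$
\partial_tg_t=Lg_t+\alpha(P_{\hat g_t}-I)g_t . \tag{4}
$$

Here $L$ generates a strongly continuous semigroup $S_t$ of doubly stochastic operators; in [1], $L=\Delta+\nabla\log\rho_*\cdot\nabla$. By a solution we mean a continuous curve in $\mathcal D$ that satisfies Duhamel's formula.

*Perfect training* means $\hat g=g$. We also consider a flow fitted to a buffer of past samples,

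$$
\partial_t\hat g_t=\epsilon_t(g_t-\hat g_t),\qquad \hat g_0=g_0, \tag{5}
$$

with $\epsilon_t\ge0$ continuous. The choice $\epsilon_t=0$ freezes the flow, a constant $\epsilon$ forgets old samples exponentially, and $\epsilon_t=1/(1+t)$ weights the whole history equally.

The analysis is organized around the function

$$
\lambda_g(s)=\int(g-s)_+\,d\nu,\qquad s\ge0, \tag{6}
$$

which has two meanings. First, $\lambda_g(g(x))$ is the probability that $P_g$ rejects a move from $x$. Second, it defines the *convex order*: $f\preceq g$ if $\lambda_f\le\lambda_g$. This is equivalent to $\int\Psi(f)\,d\nu\le\int\Psi(g)\,d\nu$ for all convex $\Psi$ [3, Sec. 3.A]. In particular it orders both Kullback–Leibler divergences, as well as

$$
d_{\rm TV}(g)=\int(1-g)_+\,d\nu\qquad\text{and}\qquad D(g)=\int g^2\,d\nu-1 .
$$

## III. Exact Solution

### A. Composing samplers

Let $\varphi(z)=\sum_{n\ge1}p_nz^n$ be the generating function of a positive integer $N$ with finite mean. Define

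$$
g^\varphi=\sum_{n\ge1}p_nP_g^{\,n-1}g . \tag{7}
$$

This is the law of the untrained sampler with proposal $g$ after $N$ draws, the first of which is its initial state.

**Lemma 1.** *Let $\varphi,\chi$ be such generating functions, and put $\psi(s)=\int_0^s\varphi'(\lambda_g(u))\,du$. Then*

$$
g^\varphi=\psi(g),\qquad \lambda_{g^\varphi}(\psi(s))=\varphi(\lambda_g(s)), \tag{8}
$$

$$
P_{g^\varphi}=\varphi(P_g),\qquad P_{g^\chi}\,g^\varphi=g^{\chi\varphi}. \tag{9}
$$

The lemma is a reformulation of Smith and Tierney's formula for the powers of $P_g$ [4; 5, Theorem 4]. What matters here is that it expresses a closure property: a power of the sampler is again an independence sampler, and its proposal is the output of the original one. The proof in Appendix A shows why. Every density is the target conditioned on a random superlevel set, and a Metropolis step keeps the larger of two such sets.

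### B. Perfect training

**Theorem 1.** *Suppose that training is perfect and there are no local moves ($M_k=I$, $L=0$). For every $g_0\in\mathcal D$, the solution of Eq. (3) satisfies*

$$
P_{g_{k+1}}=P_{g_k}^2,\qquad g_k=P_{g_0}^{\,2^k-1}g_0 . \tag{10}
$$

*The unique solution of Eq. (4) is*

$$
g_t=\bigl[I+(e^{\alpha t}-1)(I-P_{g_0})\bigr]^{-1}g_0=g_0^{\varphi_t},\qquad \varphi_t(z)=\frac{z}{z+e^{\alpha t}(1-z)} . \tag{11}
$$

*The acceptance probability $r_t(x)=1-\lambda_{g_t}(g_t(x))$ obeys $\partial_tr_t=\alpha r_t(1-r_t)$ at almost every point.*

By Eq. (8), each value $g_t(x)$ is thus given by a one-dimensional integral.

Equation (11) also explains the form of Eq. (1). On mean-zero functions in $L^2(\nu)$ we have $I-P_{g_0}\ge G_0$, so Eq. (1) is the spectral bound for the resolvent. It is an equality when $g_0$ takes two values.

### C. Training on past samples

**Theorem 2.** *For $L=0$, the unique solution of Eqs. (4) and (5) is $g_t=g_0^{\varphi_t}$, $\hat g_t=g_0^{\hat\varphi_t}$, where the generating functions solve*

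$$
\partial_t\varphi_t=\alpha(\hat\varphi_t-1)\varphi_t,\qquad \partial_t\hat\varphi_t=\epsilon_t(\varphi_t-\hat\varphi_t),\qquad \varphi_0=\hat\varphi_0=z . \tag{12}
$$

*Their means $m_t=\varphi_t'(1)$ and $\hat m_t=\hat\varphi_t'(1)$ solve*

$$
\dot m_t=\alpha\hat m_t,\qquad \dot{\hat m}_t=\epsilon_t(m_t-\hat m_t),\qquad m_0=\hat m_0=1 . \tag{13}
$$

Neither the target nor the initial law appears in these equations. A training schedule is therefore summarized by a universal clock, whose mean $m_t$ is the effective number of untrained draws. For perfect training, $m_t=e^{\alpha t}$.

## IV. Local Moves, Imperfect Flows and Convergence

### A. Comparison principle

Local moves reduce every divergence from the target. They also change the data on which the flow is trained, so it is not clear that the gain survives later steps. It does, because the nonlinear resampling map is monotone in the convex order.

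**Theorem 3.** *Let $g_0\in\mathcal D$.*

*(a) With perfect training and arbitrary doubly stochastic $M_k$, the solution of Eq. (3) satisfies $g_k\preceq P_{g_0}^{\,2^k-1}g_0$.*

*(b) Let $g_t$ solve Eq. (4) with any $L$ and any continuous curve $\hat g_t\in\mathcal D$ such that $\hat g_t\ge c\,g_t$ for some $c\in(0,1]$. Then $g_t\preceq g_0^{\varphi_{ct}}$, with $\varphi_t$ as in Eq. (11).*

*(c) Take perfect training and $M_k=I$, and replace the Metropolis test by any acceptance rule satisfying detailed balance. The resulting laws satisfy $g_k\succeq P_{g_0}^{\,2^k-1}g_0$.*

The hypothesis in (b) compares the flow with the walkers, and does not involve the target. For $c=1$ the bound is attained by reflected Langevin dynamics on a disconnected domain, when $g_0$ is constant on each component. It therefore cannot be improved without information about the barriers.

Part (c) shows that no other reversible acceptance rule beats the doubling in Eq. (10). It is a finite-time, nonlinear counterpart of Peskun's ordering [6].

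### B. Convergence

**Theorem 4.** *In the setting of Eq. (11) or of Theorem 2,*

$$
\int(1-m_tg_0)_+\,d\nu\;\le\; d_{\rm TV}(g_t)\;\le\;\int\frac{(1-g_0)_+}{1+(m_t-1)g_0}\,d\nu . \tag{14}
$$

*In particular $d_{\rm TV}(g_t)\to\nu(g_0=0)$. For perfect training, with $r(u)=1-\lambda_{g_0}(u)$,*

$$
e^{2\alpha t}D(g_t)=2\int_0^\infty\frac{(1-r(u))\;\nu(g_0\le u)}{\bigl[r(u)+e^{-\alpha t}(1-r(u))\bigr]^3}\,du . \tag{15}
$$

*This quantity is nondecreasing in $t$. It is bounded if and only if $\int(g_0^2+g_0^{-2})\,d\nu<\infty$. If $D(g_0)<\infty$ and $\nu(g_0\le u)\asymp u^\kappa$ as $u\to0$, with $0<\kappa<2$, then $D(g_t)\asymp e^{-\kappa\alpha t}$.*

By Theorem 3(b), the upper bounds for perfect training remain valid with local moves and a covering flow, once $\alpha$ is replaced by $c\alpha$. In discrete time, Theorem 3(a) and Appendix D give

$$
d_{\rm TV}(g_k)\le\int(1-g_0)_+^{\,2^k}\,d\nu .
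$$

When $G_0>0$, the algorithm with perfect training thus converges doubly exponentially.

As an example, take the target $\mathcal N(0,I_2)$ and the initial law $\mathcal N(0,s^2I_2)$ with $s<1$. Then $G_0=0$, and $\nu(g_0\le u)=(s^2u)^\kappa$ for small $u$, where $\kappa=s^2/(1-s^2)$. Without local moves, $D(g_t)=O(e^{-2\alpha t})$ exactly when $s^2>2/3$. For $s^2<2/3$ the rate is $\kappa\alpha$.

## V. Examples

### A. Self-annealing in extensive systems

Let $\nu_0\ne\nu_1$ be equivalent probability measures. Take the target $\nu_1^{\otimes d}$ and the initial law $\nu_0^{\otimes d}$, and put

$$
\ell=\log\frac{d\nu_1}{d\nu_0},\qquad K=D_{\rm KL}(\nu_1\|\nu_0),\qquad \sigma^2=\operatorname{Var}_{\nu_1}\ell<\infty .
$$

The geometric path between the two laws is $\nu_b\propto e^{b\ell}\nu_0$, $0\le b\le1$.

**Theorem 5.** *In the setting of Eq. (11) or of Theorem 2, let $d\to\infty$ with $t=t(d)$.*

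*(a) If $\log m_t=dK+\xi\sigma\sqrt d+o(\sqrt d)$, then $d_{\rm TV}(g_t)\to\mathbb P(Z>\xi)$, where $Z$ is standard normal.*

*(b) Suppose $\ell$ is bounded and $d^{-1}\log m_t\to\theta\in(0,K)$. Let $b\in(0,1)$ solve $D_{\rm KL}(\nu_b\|\nu_0)=\theta$. Then the law of any fixed number $j$ of coordinates converges in total variation to $\nu_b^{\otimes j}$.*

The sampler therefore performs annealing without being given a temperature schedule. Solving Eq. (13) gives the following equilibration times, to leading order in $d$. We write $\gamma=\frac12(\sqrt{\epsilon^2+4\alpha\epsilon}-\epsilon)$.

| Training | $\log m_t$ | Equilibration time |
|---|---|---|
| Frozen flow | $\log(1+\alpha t)$ | $e^{dK(1+o(1))}$ |
| Whole history | $2\sqrt{\alpha t}+O(\log t)$ | $(dK)^2/(4\alpha)$ |
| Forgetting at rate $\epsilon$ | $\gamma t+O(1)$ | $dK/\gamma$ |
| Perfect | $\alpha t$ | $dK/\alpha$ |

In the last three cases the transition is a cutoff: its width is negligible compared with its location. Keeping the whole history, a standard way of making adaptation diminish, costs a factor of order $d$. For comparison, the waiting time in Eq. (1) is $d\sup\ell/\alpha$, which is infinite when $\ell$ is unbounded above.

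### B. Hierarchical landscapes

For a set $B$ of positive measure, define

$$
e_B=\frac{\mathbf 1_B}{\nu(B)},\qquad E_Bf=\mathbf 1_{B^c}f+e_B\int_Bf\,d\nu . \tag{16}
$$

The operator $E_B$ equilibrates the walkers inside $B$ and leaves the others in place.

Let $\mathcal B$ be a finite family of such sets that contains $\Omega$, any two of which are nested or disjoint. Given rates $\omega_B\ge0$, set $L=\sum_{B\in\mathcal B}\omega_B(E_B-I)$. This is an ultrametric model of basins within basins [7]. With two basins it reduces to the usual two-state description of barrier crossing.

**Theorem 6.** *Let $B_0$ be a minimal member of $\mathcal B$, and let $B_0\subset\dots\subset B_J=\Omega$ be the members that contain it. With perfect training and $g_0=e_{B_0}$, the solution of Eq. (4) is*

$$
g_t=1+\sum_{j=0}^{J-1}F_t(\mu_j)\,(e_{B_j}-e_{B_{j+1}}),\qquad F_t(\mu)=\frac{\alpha+\mu}{\alpha+\mu e^{(\alpha+\mu)t}}, \tag{17}
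$$

*where $\mu_j=\sum_{i>j}\omega_{B_i}$. Equivalently, $g_t=F_t(-L)g_0$.*

Local moves alone would give $e^{-\mu t}$ in place of $F_t(\mu)$. The half-life $(\log2)/\mu$ of each relaxation mode becomes

$$
\frac{\log(2+\alpha/\mu)}{\alpha+\mu}.
$$

For an Arrhenius rate $\mu=e^{-\beta\Delta}$, this is $\beta\Delta/\alpha+O(1)$.

The idealized sampler thus populates basins that are absent from its initial data, in a time linear in the barrier. It does so by amplifying a leaked mass of order $\mu/\alpha$. A modest number of walkers cannot represent so small a mass, which is consistent with the failure to discover new modes reported in [1].

## VI. Conclusions

### A. Relation to Previous Work

Equation (4) and the bound (1) are from [1]. Clarté, Diez and Feydy [8] had considered the current law as a degenerate case of their collective proposals, and proved exponential convergence on compact spaces for densities bounded away from zero. To our knowledge, neither the exact solutions nor the comparison principle has appeared before. Related bounds for birth–death dynamics, a different nonlinear equation, use a lower bound on the density ratio [9, 10] or log-concavity [11]. The convergence results in [12–14] treat parametric flows and individual chains, and are complementary to ours.

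For a frozen proposal, the spectrum and the powers of the kernel are due to Liu [15] and to Smith and Tierney [4]. The threshold $e^{dK}$ is known for importance sampling [16]. Brown [17] established it, with a Gaussian profile on a logarithmic time scale, for averages along an independence sampler. He also showed that a frozen sampler has no cutoff in ordinary time. Theorem 5 shows how training turns that logarithmic scale into ordinary time.

Equation (11) resembles Wild's sum for the Boltzmann equation [18], in which all collision trees with the same number of leaves now give the same law. The doubling in Eq. (10) has an analogue in iterated best-of-$n$ distillation [19], and Theorem 5(b) has one in the asymptotics of best-of-$n$ selection [20]. The last step of its proof is Csiszár's entropy argument [21].

### B. Limitations and Outlook

We have not treated finitely many walkers, nor unadjusted Langevin steps, which do not preserve the target. The covering condition in Theorem 3(b) is pointwise and does not follow from a small training loss. We also do not know whether a comparison principle holds when Eq. (5) is combined with general local moves.

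Equation (10) shows how strong the assumption of perfect training is: a flow that satisfies it for $k$ rounds has compressed $2^k$ Metropolis proposals into one. A natural next question is which families of targets and flows allow this compression at polynomial cost.

## References

1. M. Gabrié, G. M. Rotskoff and E. Vanden-Eijnden, Adaptive Monte Carlo augmented with normalizing flows, PNAS 119 (2022); arXiv:2105.12603.
2. M. Gabrié, Leveraging generative models to assist Monte Carlo sampling, arXiv:2608.07648.
3. M. Shaked and J. G. Shanthikumar, *Stochastic Orders* (Springer, 2007).
4. R. L. Smith and L. Tierney, Exact transition probabilities for the independence Metropolis sampler, preprint (1996).
5. G. Wang, Exact convergence analysis of the independent Metropolis–Hastings algorithms, arXiv:2008.02455.
6. P. H. Peskun, Optimum Monte-Carlo sampling using Markov chains, Biometrika 60, 607 (1973).
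7. A. T. Ogielski and D. L. Stein, Dynamics on ultrametric spaces, Phys. Rev. Lett. 55, 1634 (1985).
8. G. Clarté, A. Diez and J. Feydy, Collective proposal distributions for nonlinear MCMC samplers, arXiv:1909.08988.
9. Y. Lu, J. Lu and J. Nolen, Accelerating Langevin sampling with birth-death, arXiv:1905.09863.
10. Y. Lu, D. Slepčev and L. Wang, Birth–death dynamics for sampling: global convergence, approximations and their asymptotics, Nonlinearity 36 (2023).
11. F. R. Crucinio and S. Pathiraja, Preservation of log-concavity and convergence of Wasserstein–Fisher–Rao gradient flows, arXiv:2609.18118.
12. J. A. Brofos, M. Gabrié, M. A. Brubaker and R. R. Lederman, Adaptation of the independent Metropolis–Hastings sampler with normalizing flow proposals, arXiv:2110.13216.
13. S. Samsonov et al., Local-global MCMC kernels: the best of both worlds, arXiv:2111.02702.
14. J. Hofstadler and D. Rudolf, Error bounds for simultaneous Wasserstein contractive adaptive increasingly rare MCMC, arXiv:2606.30018.
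15. J. S. Liu, Metropolized independent sampling with comparisons to rejection sampling and importance sampling, Stat. Comput. 6, 113 (1996).
16. S. Chatterjee and P. Diaconis, The sample size required in importance sampling, Ann. Appl. Probab. 28, 1099 (2018).
17. A. Brown, Convergence of independence Metropolis–Hastings algorithms in high dimensions, arXiv:2610.34531.
18. E. Wild, On Boltzmann's equation in the kinetic theory of gases, Proc. Cambridge Philos. Soc. 47, 602 (1951).
19. P. G. Sessa et al., BOND: aligning LLMs with best-of-N distillation, arXiv:2407.14622.
20. J. Q. Yang, S. Salamatian, Z. Sun, A. T. Suresh and A. Beirami, Asymptotics of language model alignment, arXiv:2404.01730.
21. I. Csiszár, Sanov property, generalized I-projection and a conditional limit theorem, Ann. Probab. 12, 768 (1984).
22. A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications* (Springer, 1998).

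## Appendix A: Decomposition into nested sets

Let $A$ be a random member of a nested family of sets of positive measure, and let $q=\mathbb E\,e_A$, in the notation of Eq. (16). For any two points $x,y$, one of the events $\{x\in A\}$ and $\{y\in A\}$ contains the other. Hence

$$
\min(q(x),q(y))=\mathbb E\,\frac{\mathbf 1_A(x)\mathbf 1_A(y)}{\nu(A)} .
$$

Inserting this in Eq. (2) gives

$$
q=\mathbb E\,e_A\quad\Longrightarrow\quad P_q=\mathbb E\,E_A . \tag{A1}
$$

For nested sets $A,B$, Eq. (16) also gives

$$
E_AE_B=E_{A\cup B},\qquad E_Ae_B=e_{A\cup B}. \tag{A2}
$$

*Proof of Lemma 1.* Write $\lambda=\lambda_g$, $A_u=\{g>u\}$ and $a(u)=\nu(A_u)$, so that $\lambda(s)=\int_s^\infty a(u)\,du$ and $\lambda(0)=1$. Let $H_1,H_2,\dots$ be independent with density $a$. Since $g=\int_0^\infty\mathbf 1_{A_u}du$, we have $g=\mathbb E\,e_{A_{H_1}}$.

Let $N$ be independent of the $H_i$, with generating function $\varphi$, and put $H=\min_{i\le N}H_i$. By Eqs. (A1) and (A2),

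$$
g^\varphi=\mathbb E\,e_{A_H},\qquad \varphi(P_g)=\mathbb E\,E_{A_H},\qquad \mathbb P(H>u)=\varphi(\lambda(u)). \tag{A3}
$$

Another application of Eq. (A1) gives $P_{g^\varphi}=\varphi(P_g)$. Multiplying the power series then gives $P_{g^\chi}g^\varphi=\chi(P_g)g^\varphi=g^{\chi\varphi}$.

The density of $H$ is $\varphi'(\lambda(u))a(u)$. Therefore

$$
g^\varphi=\int_0^\infty\varphi'(\lambda(u))\mathbf 1_{A_u}\,du=\psi(g),
$$

and

$$
\int(\psi(g)-\psi(s))_+\,d\nu=\int_s^\infty\varphi'(\lambda(u))a(u)\,du=\varphi(\lambda(s)). \qquad\square
$$

## Appendix B: Solution of the nonlinear equations

### 1. Well-posedness

Let $q,g,q',g'\in\mathcal D$ satisfy $g\le Cq$ and $g'\le Cq'$. We claim that

$$
\|(P_q-I)g-(P_{q'}-I)g'\|\le2\|g-g'\|+2(1+C)\|q-q'\| . \tag{B1}
$$

Put $\Gamma(x,y)=\min(q(x),q(y))g(y)$, so that $(P_q-I)g(x)=\int[\Gamma(x,y)-\Gamma(y,x)]\,\nu(dy)$. Interpolate linearly between the two pairs, which preserves $g\le Cq$. Along the segment, with increments $\delta q$ and $\delta g$, the derivative of $\Gamma$ is bounded in absolute value by

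$$
g(y)|\delta q(x)|+Cq(x)|\delta q(y)|+q(x)|\delta g(y)| .
$$

The middle term arises only when $q(y)\le q(x)$, and in that case $g(y)\le Cq(x)$. Integrating over $x$, $y$ and the segment proves Eq. (B1).

In particular, $g\mapsto(P_g-I)g$ is 6-Lipschitz on $\mathcal D$. With perfect training, Eq. (4) is equivalent to

$$
g_t=e^{-\alpha t}S_tg_0+\alpha\int_0^te^{-\alpha(t-u)}S_{t-u}P_{g_u}g_u\,du .
$$

Picard iteration of this formula stays in $\mathcal D$ and yields a unique global solution.

Now consider Eqs. (4) and (5) with $L=0$, and put $\mathcal E_t=\int_0^t\epsilon_u\,du$. Any solution satisfies $\partial_tg_t\le\alpha\hat g_t$, and $e^{\mathcal E_t}\hat g_t$ is nondecreasing. Hence $g_t\le(1+\alpha t)e^{\mathcal E_t}\hat g_t$. Uniqueness follows from Eq. (B1) and Gronwall's inequality.

### 2. Proof of Theorem 1

Taking $\varphi=z^2$ in Eq. (9) gives $P_{g_{k+1}}=P_{g_k}^2$. Hence $P_{g_k}=P_{g_0}^{2^k}$, and Eq. (10) follows.

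The function $\varphi_t$ in Eq. (11) has coefficients $p_n=e^{-\alpha t}(1-e^{-\alpha t})^{n-1}$ and solves $\partial_t\varphi_t=\alpha(\varphi_t^2-\varphi_t)$. The map $\varphi\mapsto g_0^\varphi$ is linear and bounded from $\ell^1$ to $L^1(\nu)$. By Eq. (9), $g_t=g_0^{\varphi_t}$ therefore satisfies $\partial_tg_t=\alpha(P_{g_t}g_t-g_t)$.

Summing the geometric series in Eq. (7) gives the resolvent. Finally, Eq. (8) gives $1-r_t(x)=\varphi_t(1-r_0(x))$, which yields the logistic equation. $\square$

### 3. Proof of Theorem 2

Write Eq. (12) as

$$
\varphi_t=e^{-\alpha t}z+\alpha\int_0^te^{-\alpha(t-u)}\hat\varphi_u\varphi_u\,du,\qquad
\hat\varphi_t=e^{-\mathcal E_t}z+\int_0^t\epsilon_ue^{\mathcal E_u-\mathcal E_t}\varphi_u\,du .
$$

Both right-hand sides are convex combinations. The Picard iterates started from $z$ are thus generating functions of positive integers, and by induction their means are at most $e^{\alpha t}$.

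Multiplication is Lipschitz on the unit ball of $\ell^1$, so the iterates converge locally uniformly in $t$. The limits obey the same bound on their means, by Fatou's lemma. Taking means in the two integral equations gives Eq. (13).

As in the previous proof, Eq. (9) shows that $(g_0^{\varphi_t},g_0^{\hat\varphi_t})$ solves Eqs. (4) and (5). $\square$

## Appendix C: Proof of the comparison principle

If $M$ is doubly stochastic, then $Mg-s\le M(g-s)_+$, and hence $Mg\preceq g$. The key additional fact is the following.

**Lemma 2.** *If $f\preceq g$, then $f^\varphi\preceq g^\varphi$.*

*Proof.* The function $\lambda_g$ is continuous, tends to zero, and is strictly decreasing where it is positive. For $z\in(0,1]$, let $s_g(z)$ be the unique solution of $\lambda_g(s)=z$. Then $f\preceq g$ if and only if $s_f\le s_g$. By Eq. (8),

$$
s_{g^\varphi}(\varphi(z))=\psi(s_g(z))=\int_0^\infty\varphi'(\lambda_g(u))\,\mathbf 1\{\lambda_g(u)\ge z\}\,du .
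$$

Since $\varphi'$ is nonnegative and nondecreasing, the integrand is nondecreasing in $\lambda_g(u)$. Since $\varphi$ maps $(0,1]$ onto itself, we conclude that $s_{f^\varphi}\le s_{g^\varphi}$. $\square$

*Proof of Theorem 3(a).* We have $g_{k+1}\preceq P_{g_k}g_k=g_k^{z^2}$. Apply Lemma 2 and Eq. (10) inductively. $\square$

*Proof of Theorem 3(b).* Let $\Phi_\tau$ be the solution map of $\partial_\tau f=(P_f-I)f$. It is a semigroup, it is monotone by Lemma 2, and it is $e^{6\tau}$-Lipschitz by Eq. (B1). It also satisfies $\Phi_\tau f\preceq f$ and $\|\Phi_\tau f-f\|\le2\tau$. Define

$$
\mathcal K_t=\{f\in\mathcal D:f\preceq\Phi_{c\alpha t}g_0\},\qquad \delta(t)=\inf_{f\in\mathcal K_t}\|g_t-f\| .
$$

Each $\mathcal K_t$ is closed and is preserved by doubly stochastic operators. Moreover,

$$
\Phi_{c\alpha h}\mathcal K_t\subset\mathcal K_{t+h}\subset\mathcal K_t .
$$

Thus $\mathcal K_t$ varies continuously in the Hausdorff distance, and $\delta$ is continuous.

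Fix $t$ and write $P_{\hat g_t}-I=c(P_{g_t}-I)+R$. Then $Rf(x)=\int w(x,y)[f(y)-f(x)]\,\nu(dy)$, with

$$
w(x,y)=\min(\hat g_t(x),\hat g_t(y))-c\min(g_t(x),g_t(y))\ge0 .
$$

The kernel $w$ is symmetric and $\int w(x,y)\,\nu(dy)\le1$. Hence $I+\alpha hR$ is doubly stochastic for $\alpha h\le1$.

By Eq. (B1) with $C=1/c$, the map $u\mapsto(P_{\hat g_u}-I)g_u$ is continuous. Duhamel's formula therefore gives, in $L^1(\nu)$,

$$
g_{t+h}=S_h\bigl[g_t+\alpha h(P_{\hat g_t}-I)g_t\bigr]+o(h)=S_h(I+\alpha hR)\,\Phi_{c\alpha h}g_t+o(h).
$$

With $R$ held fixed, the map $S_h(I+\alpha hR)\Phi_{c\alpha h}$ sends $\mathcal K_t$ into $\mathcal K_{t+h}$ and is $e^{6\alpha h}$-Lipschitz. It follows that

$$
\delta(t+h)\le e^{6\alpha h}\delta(t)+o(h).
$$

So the upper right derivative of the continuous function $e^{-6\alpha t}\delta(t)$ is everywhere nonpositive. Since $\delta(0)=0$, we get $\delta\equiv0$. $\square$

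*Proof of Theorem 3(c).* One step of the modified rule sends $g$ to

$$
g'(x)=g(x)+\int w(x,y)[g(y)-g(x)]\,\nu(dy),
$$

where $w(x,y)$ is $g(y)$ times the acceptance probability. Detailed balance makes $w$ symmetric, so $0\le w(x,y)\le\min(g(x),g(y))$. For $A=\{g>s\}$,

$$
\int_A(g'-P_gg)\,d\nu=\iint_{A\times A^c}\bigl[\min(g(x),g(y))-w(x,y)\bigr]\bigl[g(x)-g(y)\bigr]\,\nu(dx)\nu(dy)\ge0 .
$$

By Eq. (8) with $\varphi=z^2$, we have $P_gg=\psi(g)$ with $\psi$ nondecreasing. Hence

$$
\lambda_{P_gg}(\psi(s))=\int_A(P_gg-\psi(s))\,d\nu\le\int_A(g'-\psi(s))\,d\nu\le\lambda_{g'}(\psi(s)).
$$

The values $\psi(s)$ include every point at which $\lambda_{P_gg}>0$, so $P_gg\preceq g'$. Lemma 2 and induction finish the proof. $\square$

## Appendix D: Convergence rates

### 1. Total variation

We first show that, for the clocks of Theorem 2,

$$
\varphi_t(z)\le\frac{z}{z+m_t(1-z)},\qquad 0\le z\le1 . \tag{D1}
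$$

For perfect training this is an equality.

Fix $z\in(0,1)$, and put $v=(1-\varphi_t)/\varphi_t$ and $y=(1-\hat\varphi_t)/\varphi_t$. Equation (12) gives

$$
\dot v=\alpha y,\qquad \dot y=\epsilon_t(v-y)+\alpha(1-\hat\varphi_t)y\ge\epsilon_t(v-y),
$$

with $v=y=(1-z)/z$ at $t=0$. The linear system (13) has nonnegative off-diagonal coefficients, so its propagator is nonnegative. Hence $v\ge m_t(1-z)/z$, which is Eq. (D1).

Next, $(1-u)_+\le\lambda_{g_0}(u)\le1$ and $\varphi'$ is nondecreasing. For any $\varphi$, Eq. (8) therefore gives

$$
1-\varphi\bigl((1-g_0)_+\bigr)\le g_0^\varphi\le\varphi'(1)\,g_0 . \tag{D2}
$$

Together with Eq. (D1), this proves Eq. (14). Since $m_t\ge1+\alpha t$, both sides of Eq. (14) tend to $\nu(g_0=0)$. Taking $\varphi=z^{2^k}$ in Eq. (D2) gives the discrete-time bound of Sec. IV B.

### 2. The $\chi^2$-divergence

Write $\lambda=\lambda_{g_0}$ and $a(u)=\nu(g_0>u)$. We have

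$$
\psi(g_0)^2=2\iint_{0<u<v}\psi'(u)\psi'(v)\mathbf 1\{g_0>v\}\,du\,dv .
$$

By Tonelli's theorem,

$$
\int\psi(g_0)^2\,d\nu=2\int_0^\infty\varphi'(\lambda)\varphi(\lambda)\,du .
$$

Also $2\int_0^\infty\varphi'(\lambda)\varphi(\lambda)\,a\,du=1$, because $\lambda'=-a$ almost everywhere. Subtracting,

$$
D(g_0^\varphi)=2\int_0^\infty\varphi(\lambda(u))\,\varphi'(\lambda(u))\,\nu(g_0\le u)\,du .
$$

Inserting $\varphi_t$ from Eq. (11) gives Eq. (15). Its integrand increases with $t$ to $(1-r)\,\nu(g_0\le u)/r^3$.

On $(0,\tfrac12]$, concavity of $r$ gives $r(1)u\le r(u)\le u$, and $r(1)>0$. The limiting integral over this interval is thus finite exactly when $\int_0^{1/2}u^{-3}\nu(g_0\le u)\,du$ is, that is, when $\int g_0^{-2}d\nu<\infty$.

On $[\tfrac12,\infty)$, $r$ is bounded below, and $\nu(g_0\le u)\ge\frac12$ for $u\ge2$. The integral there is finite exactly when $\int_0^\infty\lambda\,du=\frac12\int g_0^2\,d\nu$ is.

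Finally, under the assumption $\nu(g_0\le u)\asymp u^\kappa$, the first interval contributes to Eq. (15) a term of order

$$
\int_0^{1/2}\frac{u^\kappa\,du}{(u+e^{-\alpha t})^3}\asymp e^{(2-\kappa)\alpha t},
$$

while the second stays bounded. This completes the proof of Theorem 4. $\square$

## Appendix E: Proofs for the examples

### 1. Proof of Theorem 5

Write $\bar\ell=d^{-1}\sum_i\ell(x_i)$, so that $g_0=e^{-d\bar\ell}$.

(a) Under the target, $Z_d=\sqrt d(\bar\ell-K)/\sigma$ converges in law to $Z$, and

$$
m_tg_0=\exp\bigl[\sigma\sqrt d\,(\xi-Z_d+o(1))\bigr].
$$

For each $\eta>0$, both integrands in Eq. (14) tend to 1 on $\{Z_d>\xi+\eta\}$ and to 0 on $\{Z_d<\xi-\eta\}$. They lie in $[0,1]$, so the claim follows by letting $\eta\to0$.

(b) Put $\ell_b=\int\ell\,d\nu_b$. On $[0,1]$, the functions $\ell_b$ and $D_{\rm KL}(\nu_b\|\nu_0)$ are continuous and strictly increasing, and $D_{\rm KL}(\nu_b\|\nu_1)$ is strictly decreasing. For $0<b'<1$, Cramér's theorem [22, Theorem 2.2.3] gives

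$$
\nu_0^{\otimes d}(\bar\ell\ge\ell_{b'})=e^{-dD_{\rm KL}(\nu_{b'}\|\nu_0)+o(d)},\qquad
\nu_1^{\otimes d}(\bar\ell<\ell_{b'})=e^{-dD_{\rm KL}(\nu_{b'}\|\nu_1)+o(d)} .
$$

Let $Q=g_t\nu$. Fix $0<b''<b'<b$ and put $s'=e^{-d\ell_{b'}}$. By Eq. (A3), $Q$ is the target conditioned on $\{g_0>H\}$, averaged over $H$. Splitting according to whether $H>s'$,

$$
Q(\bar\ell<\ell_{b''})\le\varphi_t(\lambda_{g_0}(s'))+\frac{\nu(\bar\ell<\ell_{b''})}{\nu(\bar\ell<\ell_{b'})} .
$$

The second term tends to zero by Cramér's theorem. For the first, note that

$$
1-\lambda_{g_0}(s')=\int\min(g_0,s')\,d\nu\ge\nu_0^{\otimes d}(\bar\ell\ge\ell_{b'}).
$$

By Eq. (D1), that term is at most $\exp[-d\theta+dD_{\rm KL}(\nu_{b'}\|\nu_0)+o(d)]$, which also tends to zero. Since $\ell$ is bounded and $b''<b$ is arbitrary, $\liminf\int\bar\ell\,dQ\ge\ell_b$.

Equation (D2) gives $D_{\rm KL}(Q\|\nu_0^{\otimes d})\le\log m_t=d\theta+o(d)$. With $C_b=\int e^{b\ell}d\nu_0$ we have $\theta=b\ell_b-\log C_b$, and therefore

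$$
D_{\rm KL}(Q\|\nu_b^{\otimes d})=D_{\rm KL}(Q\|\nu_0^{\otimes d})-d\Bigl(b\int\bar\ell\,dQ-\log C_b\Bigr)\le o(d).
$$

The law $Q$ is exchangeable, because $g_t$ is a function of $g_0$. Relative entropy with respect to a product measure is superadditive over blocks. The divergence of a $j$-coordinate marginal from $\nu_b^{\otimes j}$ is thus at most $o(d)/\lfloor d/j\rfloor\to0$. Pinsker's inequality concludes the proof. $\square$

### 2. The clocks in the table

For $\epsilon_t=0$, Eq. (13) gives $m_t=1+\alpha t$.

For constant $\epsilon>0$, it gives $\ddot m+\epsilon\dot m=\alpha\epsilon m$. The characteristic roots are $\gamma$ and a negative number.

For $\epsilon_t=1/(1+t)$, it gives $\frac{d}{dt}[(1+t)\dot m]=\alpha m$. In the variable $x=2\sqrt{\alpha(1+t)}$ this is the modified Bessel equation of order zero. Its growing solution satisfies $\log I_0(x)=x+O(\log x)$, and the other basic solution decays.

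In the last two cases the growing solution has a positive coefficient, because $m_t\ge1$. This gives the stated values of $\log m_t$.

### 3. Proof of Theorem 6

Abbreviate $e_j=e_{B_j}$. We look for a solution $g=\sum_jp_je_j$, where $p$ is a probability vector. By Eq. (A1), $P_g=\sum_ip_iE_{B_i}$, and by Eq. (A2), $E_{B_i}e_j=e_{\max(i,j)}$.

Any other member $B$ of $\mathcal B$ either lies inside $B_j$ or is disjoint from it, so $E_Be_j=e_j$.

In terms of the partial sums $f_j=p_0+\dots+p_j$, Eq. (4) therefore reads

$$
\dot f_j=-\mu_jf_j+\alpha(f_j^2-f_j),\qquad f_j(0)=1,\qquad j<J .
$$

Its solution is $f_j=F_t(\mu_j)$. This lies in $[0,1]$ and is nonincreasing in $\mu_j$. Since $\mu_j$ is nonincreasing in $j$, the vector $p$ remains a probability vector. Summation by parts gives Eq. (17), and uniqueness was proved in Appendix B.

Finally, $e_j-e_{j+1}$ is an eigenfunction of $-L$ with eigenvalue $\mu_j$, and $F_t(0)=1$. Hence $g_t=F_t(-L)g_0$. $\square$
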